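# A Short Proof of the Fisher Consistency Threshold for Reinforced Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

The reinforced hinge loss of Liu and Yuan (2011) mixes two multicategory hinge losses with weights $\gamma$ and $1-\gamma$. Their main theorem states that, for three or more classes, this loss is Fisher consistent exactly when $\gamma\le 1/2$. In this article, we prove consistency by taking one weighted sum of one elementary inequality. No preliminary information about the minimizer is needed, and ties and zero probabilities require no separate treatment. The converse is proved by an explicit example that covers every $k\ge3$ and every $\gamma>1/2$.

**Key Words:** Excess risk; Fisher consistency; Hinge loss; Multicategory classification.

## 1. INTRODUCTION

Large-margin classifiers replace the misclassification error by a convex loss. A basic requirement on such a loss is Fisher consistency, which asks that minimizing its conditional expectation recover the Bayes rule. Several multicategory versions of the Support Vector Machine (SVM) fail this requirement, whereas the version of Lee, Lin, and Wahba (2004) meets it (Liu 2007; Tewari and Bartlett 2007).

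Liu and Yuan (2011) placed the latter loss in a family indexed by $\gamma\in[0,1]$ and found the consistency threshold $\gamma=1/2$. Their proof of consistency has four stages. An exchange argument orders the coordinates of a minimizer, one perturbation bounds them from above, another bounds them from below, and a linear program then identifies the minimizer. The family was later included in the framework of Doğan, Glasmachers, and Igel (2016), given an angle-based form by Zhang et al. (2016), and used for treatment selection by Ma, Zeng, and Liu (2023). Quantitative results for the endpoint $\gamma=0$ and related losses can be found in the articles by Ávila Pires and Szepesvári (2016), Duchi, Khosravi, and Ruan (2018), and Tan and Zhang (2020).

In this article, we replace all four stages by a lower bound on the risk that holds at every feasible vector. The idea is to lower the largest class probability to the second largest, and to keep the difference aside. No class then carries more than half of the remaining weight, which is precisely what the condition $\gamma\le1/2$ calls for.

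Section 2.1 fixes the notation, and Section 2.2 states the results. Section 3 compares the argument with earlier ones. The Appendix contains complete proofs, which rely on no cited result.

## 2. METHODOLOGY

### 2.1 REINFORCED MULTICATEGORY HINGE LOSSES

Let $k\ge2$ be the number of classes, and write $[t]_+=\max(t,0)$. Call $\mathbf f\in\Re^k$ *feasible* if $\sum_j f_j=0$. For $\gamma\in[0,1]$, the reinforced hinge loss of a feasible $\mathbf f$ at the label $y$ is

$$V(\mathbf f,y)=\gamma[k-1-f_y]_+ +(1-\gamma)\sum_{j\ne y}[1+f_j]_+ . \tag{2.1}$$

We fix an input $\mathbf x$, put $P_j=P(Y=j\mid\mathbf X=\mathbf x)$, and number the classes so that $P_1\ge P_2\ge\cdots\ge P_k$. The conditional risk is

$$R(\mathbf f)=\sum_{y=1}^kP_yV(\mathbf f,y),$$

and it is always minimized over feasible vectors.

### 2.2 FISHER CONSISTENCY

We call $V$ Fisher consistent if, for every probability vector, $R$ attains its minimum and every minimizer $\mathbf f^*$ satisfies

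$$\operatorname{argmax}_j f_j^*\subseteq\operatorname{argmax}_jP_j. \tag{2.2}$$

When $P_1>P_2$, as Liu and Yuan assume, (2.2) is their condition that the two sides be equal. The next two theorems make up their main result.

**Theorem 1.** *For every $k\ge2$ and $\gamma\in[0,1/2]$, the loss (2.1) is Fisher consistent.*

**Theorem 2.** *For every $k\ge3$ and $\gamma\in(1/2,1]$, there are class probabilities $P_1>P_2>P_3=\cdots=P_k>0$ for which $R$ attains its minimum and every minimizer satisfies $f_1^*=f_2^*=\max_jf_j^*$. In particular, the loss (2.1) is not Fisher consistent.*

The inequality behind Theorem 1 also controls vectors that are not minimizers.

**Corollary 1.** *Let $\gamma\le1/2$. If $\mathbf f$ is feasible and $f_j=\max_lf_l$, then*

$$P_1-P_j\le R(\mathbf f)-\min R.$$

Taking expectations over $\mathbf X$ shows that the excess misclassification error of the argmax rule is at most the excess reinforced hinge risk, however ties are broken.

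## 3. DISCUSSION

The simplification lies in the proof of Theorem 1. It uses only $[t]_+\ge t$ and $[t]_+\ge0$, and the hypothesis on $\gamma$ enters the key bound through one comparison of weights. Nothing in it corresponds to Lemmas A.3–A.5 of Liu and Yuan (2011) or to their linear program. Those lemmas serve to confine the minimizer to the box $[-1,k-1]^k$, on which the loss is affine. The bound (A.1) below holds outside the box as well, so no confinement is needed. The same calculation establishes the existence of a minimizer. It also covers $P_1=P_2$, and the case $P_1=1$, in which minimizers can leave the box.

At $\gamma=0$, (A.1) is an identity, and summing it is a form of the familiar calculation for the loss of Lee, Lin, and Wahba (2004). What extends that calculation to all $\gamma\le1/2$ is the choice of weights $(P_2,P_2,P_3,\ldots,P_k)$. We know of no earlier proof of Theorem 1 along these lines. Our step-by-step comparison is with the original proof, however, and we have not made one with the proofs for the angle-based variants.

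For Theorem 2, the idea is that of Liu and Yuan, who give the minimizer $(2,2,-4)$ for $k=3$ and $P_3=0$. We allow any $k\geq 3$ and give the remaining classes a small positive probability, which forces the tie at every minimizer even when $\gamma=1$. The verification adds a multiple of the constraint to the risk. This is the usual Lagrangian device, applied to hinge losses by Duchi, Khosravi, and Ruan (2018), among others.

Bounds like Corollary 1 are known for related hinge losses (Duchi, Khosravi, and Ruan 2018; Tan and Zhang 2020); see also Ma, Zeng, and Liu (2023) for the weighted angle-based setting. We record it as a by-product and claim no priority for it.

## APPENDIX: PROOFS OF THE FISHER CONSISTENCY RESULTS

**Proof of Theorem 1:** For a feasible $\mathbf f$, put $b_j=[1+f_j]_+$ and $D=\sum_jb_j-k$. Since $b_j\ge1+f_j$, we have $D\ge0$ and $[k-1-f_y]_+\ge k-b_y$. Moreover, $\sum_{j\ne y}b_j=k-b_y+D$. Hence, for every $y$,

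$$V(\mathbf f,y)\ge k-b_y+(1-\gamma)D. \tag{A.1}$$

Sum (A.1) with the weights $(Q_1,\ldots,Q_k)=(P_2,P_2,P_3,\ldots,P_k)$. Their total is $S=P_2+(1-P_1)\ge2P_2$, so $\gamma\le1/2$ gives $(1-\gamma)S\ge P_2$. Therefore

$$\sum_yQ_yV(\mathbf f,y)\ \ge\ kS-\sum_yQ_yb_y+P_2D\ =\ k(1-P_1)+\sum_y(P_2-Q_y)b_y .$$

Adding $(P_1-P_2)V(\mathbf f,1)$ to both sides yields

$$R(\mathbf f)\ \ge\ k(1-P_1)+(P_1-P_2)V(\mathbf f,1)+\sum_{j\ge2}(P_2-P_j)b_j, \tag{A.2}$$

where every term is nonnegative.

The feasible vector $(k-1,-1,\ldots,-1)$ has loss $0$ at label $1$ and loss $k$ at every other label. Its risk is $k(1-P_1)$, so it is a minimizer. For $j\ge2$ we have $V(\mathbf f,1)\ge b_j/2$, and (A.2) gives

$$R(\mathbf f)-\min R\ \ge\ (P_1-P_j)\,b_j/2.$$

Thus every minimizer has $f_j^*\le-1$ whenever $P_j<P_1$. Since $\max_lf_l^*\ge0$ by feasibility, (2.2) follows. □

**Proof of Theorem 2:** Let $\epsilon=(2\gamma-1)/(k+3)>0$, and take

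$$P_1=1-\gamma+3\epsilon,\qquad P_2=1-\gamma+2\epsilon,\qquad P_3=\cdots=P_k=\epsilon .$$

These numbers sum to one and are ordered as required. Adding $\gamma\epsilon\sum_jf_j=0$ to the risk gives $R(\mathbf f)=\sum_jh_j(f_j)$, where

$$h_j(t)=\gamma P_j[k-1-t]_+ +(1-\gamma)(1-P_j)[1+t]_+ +\gamma\epsilon t .$$

Each $h_j$ is continuous and piecewise linear, with the following slopes.

| | $t<-1$ | $-1<t<k-1$ | $t>k-1$ |
|---|---|---|---|
| Slope of $h_j$ | $\gamma(\epsilon-P_j)$ | $1-\gamma+\gamma\epsilon-P_j$ | $(1-\gamma)(1-P_j)+\gamma\epsilon$ |
| $j=1,2$ | $<0$ | $<0$ | $>0$ |
| $j\ge3$ | $=0$ | $\ge0$ | $>0$ |

The feasible vector with $f_1=f_2=k-1$, $f_3=-k-1$, and $f_j=-1$ for $j>3$ therefore minimizes all the $h_j$ at once. It follows that $R$ attains its minimum, and that for every minimizer $\mathbf f^*$, each $f_j^*$ minimizes $h_j$. By the table, $f_1^*=f_2^*=k-1$ and $f_j^*\le k-1$ for all $j$. Class $2$ thus violates (2.2). □

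**Proof of Corollary 1:** The case $j=1$ is immediate, so let $j\ge2$. Since $f_j\ge0$ and $f_j\ge f_1$, we have $b_j\ge1$ and

$$V(\mathbf f,1)\ \ge\ \gamma(1-f_j)+(1-\gamma)(1+f_j)\ =\ 1+(1-2\gamma)f_j\ \ge\ 1 .$$

Now (A.2) gives $R(\mathbf f)-\min R\ge(P_1-P_2)+(P_2-P_j)=P_1-P_j$. □
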